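# Demographic Noise Selects for Dispersal per Generation in the Lattice Lotka–Volterra Model at Large Carrying Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two species with the same carrying capacity can differ greatly in how fast they reproduce and disperse, and still be tied in the deterministic theory. We prove that number fluctuations break this tie in the individual-based competitive Lotka–Volterra model on a lattice of any dimension. For arbitrary fixed rates and a sufficiently large carrying capacity $N$ per site, the species with the strictly larger ratio of dispersal rate to reproduction rate takes over. Starting from a homogeneous mixture with any positive frequency, its fixation probability tends to one as the lattice grows. We also allow game interactions of order $1/N$. Fluctuations then add an explicit frequency-dependent term to the replicator selection function, and the sum determines the winner whenever it has no zero. In particular, the dominated species in a Prisoner's Dilemma takes over if it has the larger ratio and its cost is below an explicit threshold.

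## I. INTRODUCTION

Replicator dynamics describes competition at a fixed population size. The competitive Lotka–Volterra model removes this constraint: individuals of species $i$ reproduce at rate $\mu_i$ and die in pairwise encounters, so the population fluctuates around a carrying capacity $N$. Chotibut and Nelson [1] compared the two descriptions in a well-mixed habitat. For weak interactions and $\mu_1=\mu_2$ they recovered replicator dynamics with genetic drift. For $\mu_1\ne\mu_2$, size fluctuations generate a selection term of order $1/N$ that favors the slower species [2–4]. Reference [1] closes by asking how this term interacts with ordinary selection, particularly in the Prisoner's Dilemma.

In a well-mixed population the effect has the same order as genetic drift. It shifts the fixation probability but does not decide the outcome. In the spatial version of the model [5], every site contributes a bias, and one expects the biases to add up. Pigolotti and Benzi [6] found by simulation and perturbation theory that the faster of two otherwise identical diffusers is favored; see also Refs. [7,8]. Constable *et al.* [9] found, by simulation and a low-dispersal approximation, that space amplifies noise-induced selection in a public goods model. These findings recall the argument for dispersal of Hamilton and May [10]. They contrast with the advantage of slow dispersal in deterministic heterogeneous habitats [11].

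The closest rigorous results concern other regimes. The theory of voter model perturbations [12] treats nearly identical types at a fixed local population size. For fluctuating local sizes there are results on a single species [13], on coexistence under weak interspecific competition [14], and on neutral genealogies [15]. We know of no proof that noise decides the competition between deterministically tied species with substantially different rates.

In this paper we give such a proof for all sufficiently large $N$, in every dimension. The quantity that is selected is $\kappa_i=D_i/\mu_i$, where $D_i$ is the dispersal rate. Neither $D_1-D_2$ nor $\mu_1-\mu_2$ needs to be small. Long times and large lattices are taken at fixed $N$, so the conclusion is true extinction of the loser.

The proof combines two established ideas: projection along mean field trajectories [3,16] and perturbed test functions [17]. The main difficulty is that the gain has order $1/N$ and is collected only where the species meet, which becomes arbitrarily rare. All errors, including those due to empty or overcrowded regions, must therefore be bounded relative to the amount of contact between the species.

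The paper is organized as follows. Section II defines the model and states the theorem. Section III constructs a corrected frequency and computes its drift. Section IV deduces fixation, and Sec. V discusses what remains open. Appendix A proves a Liouville theorem for the mean field equations, and Appendix B controls large fluctuations.

## II. COMPETITIVE LOTKA–VOLTERRA MODEL ON A LATTICE

The habitat is the torus $(\mathbb Z/L\mathbb Z)^d$, whose configurations we regard as periodic configurations on $\mathbb Z^d$. An individual of species $i$ jumps to each neighboring site at rate $D_i$. Each site carries the reactions of Ref. [1],

$$S_i\xrightarrow{\mu_i}S_i+S_i,\qquad S_i+S_j\xrightarrow{\lambda_{ij}}S_j,\tag{1}$$

where the second rate applies to each ordered pair of distinct individuals. We take

$$\lambda_{ii}=\frac{\mu_i}N,\qquad \lambda_{ij}=\frac{\mu_i(1-\beta_i)}N\quad(j\ne i),\qquad \beta_i=\frac{b_i}N.\tag{2}$$

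The scale $\beta_i\sim1/N$ is the one on which ordinary and fluctuation-induced selection compete. Quasi-neutral evolution is the case $b_1=b_2=0$.

Let $n_i(x)$ be the number of individuals of species $i$ at $x$. Put $n=n_1+n_2$, $c_i=n_i/N$ and $c_T=c_1+c_2$. We write $B_r$ for the Euclidean ball of radius $r$ in $\mathbb Z^d$. The positive constants $C$ and $c$ may change from line to line, but never depend on $N$, $L$ or the initial state.

### A. Mean field description

The limit $N\to\infty$ gives

$$\dot c_i=D_i\Delta c_i+\mu_ic_i(1-c_T).\tag{3}$$

Here $\Delta$ is the lattice Laplacian, with symbol $-\omega(k)$, where $\omega(k)=2\sum_{j=1}^d(1-\cos k_j)$. Every uniform state $(c_1,c_2)=(f,1-f)$ with $0\le f\le1$ is stationary. We call these states *flat*.

**Proposition 1.** *A bounded nonnegative solution of Eq. (3) on $\mathbb Z^d\times(-\infty,0]$ with $\inf c_T>0$ is a flat state.*

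The proof is in Appendix A. The continuum version of Eq. (3) is studied in Ref. [18].

### B. Coordinates adapted to the replicator condition

Following Ref. [1], we call $c_T\approx1$ the replicator condition. For $c_T>0$ define $f\in[0,1]$ and $\theta\in\mathbb R$ by

$$c_1=fe^{-\mu_1\theta},\qquad c_2=(1-f)e^{-\mu_2\theta}.\tag{4}$$

These coordinates are smooth up to the two axes. The variable $f$ is the frequency at which the well-mixed trajectory reaches $c_T=1$, and is a function of the conserved quantity $\rho$ of Ref. [1]. Put

$$h=f(1-f),\quad \bar\mu=\mu_1f+\mu_2(1-f),\quad \bar D=D_1f+D_2(1-f),\quad \tilde\kappa=\kappa_2f+\kappa_1(1-f).$$

With $j_i=D_ie^{\mu_i\theta}\Delta c_i$, Eq. (3) becomes

$$\dot f=\frac{\mu_2(1-f)j_1-\mu_1fj_2}{\bar\mu},\qquad \dot\theta=c_T-1-\frac{j_1+j_2}{\bar\mu}.\tag{5}$$

For bounded $\theta$, expansion gives

$$\begin{aligned}\dot f&=a\Delta f+\mu_1\mu_2gh\,\Delta\theta+O(|\nabla f||\nabla\theta|+h|\nabla\theta|^2),\\ \dot\theta&=g\Delta f+\tilde a\Delta\theta-\bar\mu\theta+O(\theta^2+|\nabla\theta|^2+|\nabla f||\nabla\theta|),\end{aligned}\tag{6}$$

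where

$$a=\frac{\mu_1\mu_2\tilde\kappa}{\bar\mu},\qquad \tilde a=D_1+D_2-a,\qquad g=\frac{D_2-D_1}{\bar\mu}.$$

Both $a$ and $\tilde a$ lie between $D_1$ and $D_2$, and $a\tilde a-\mu_1\mu_2g^2h=D_1D_2$.

### C. Stochastic dynamics and the main result

We start with $N$ individuals on each site, each independently of species 1 with probability $p$. Let $u_L(p)$ be the probability that species 1 fixes. Define

$$\Sigma(f)=(\kappa_1-\kappa_2)\int_{[-\pi,\pi]^d}\frac{\bar\mu+\bar D\omega}{(\tilde\kappa+\kappa_1\kappa_2\omega)\,[\bar\mu+(D_1+D_2)\omega]}\,\frac{dk}{(2\pi)^d},\tag{7}$$

$$F(f)=b_1(1-f)-b_2f+\Sigma(f).\tag{8}$$

The first two terms of $F$ are the usual replicator selection function.

**Theorem.** *Fix $d\ge1$, $\mu_i,D_i>0$ and $b_i\in\mathbb R$, and suppose that $F>0$ on $[0,1]$. There is $N_0$ such that for every integer $N\ge N_0$ and every $p\in(0,1)$,*

$$\lim_{L\to\infty}u_L(p)=1$$

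*and*

$$\lim_{t\to\infty}\limsup_{L\to\infty}\mathbb P\big(n_2(0,t')>0\text{ for some }t'\ge t\big)=0.\tag{9}$$

*If $F<0$ on $[0,1]$, the same holds with the species exchanged.*

The integrand in Eq. (7) is positive, which gives two consequences.

**Corollary.** *Suppose $D_1/\mu_1>D_2/\mu_2$. The following hold for all sufficiently large $N$, in the sense of the Theorem.*

*(a) In quasi-neutral evolution, species 1 takes over. Thus the faster diffuser wins if $\mu_1=\mu_2$, and the slower reproducer wins if $D_1=D_2$.*

*(b) In the Prisoner's Dilemma $b_2=-b_1=b>0$, species 1 takes over if $b<\min\Sigma$, and species 2 takes over if $b>\max\Sigma$.*

For $D_1=D_2\to0$, Eq. (7) reduces to the well-mixed value $(\mu_2-\mu_1)/\bar\mu$ [2–4]. Exchanging the species replaces $F(f)$ by $-F(1-f)$, so we assume $F>0$ from now on.

## III. FLUCTUATION-INDUCED SELECTION NEAR THE REPLICATOR CONDITION

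Throughout, $N$ is large and $L\ge N$. We write $\mathbb L$ for the generator of the process and $\langle\cdot\rangle_t$ for its translation-invariant expectation at time $t$.

### A. Departures from the replicator condition

Let $\ell_i(x)$ be the distance from $x$ to the nearest individual of species $i$, and let $\ell=\min_i\ell_i(0)$. The total population never vanishes, so $\ell<\infty$. Define

$$I_x=\mathbf 1\{|\ell_1(x)-\ell_2(x)|\le1\},\qquad J_x=\mathbf 1\{\ell_2(x)\le\ell_1(x)\}.$$

The difference $\ell_1-\ell_2$ changes by at most 2 along an edge. Hence a lattice path on which it takes both a nonpositive and a nonnegative value contains a site with $I_x=1$.

At an occupied site define $(f_x,\theta_x)$ by Eq. (4), and then truncate $\theta_x$ to $[-1,1]$. At an empty site put $f_x=1-J_x$ and $\theta_x=1$. Set

$$h_x=f_x(1-f_x),\qquad \pi_x=f_x-f_0,\qquad G=\sum_{x\sim0}\pi_x^2.$$

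Contact between the species is measured by

$$W=M_1M_2Z,\qquad M_i=\sum_xw(x)n_i(x),\qquad Z=e^{\alpha\ell}+\sum_xw(x)e^{n(x)/N}.$$

Here $w(x)=(1+|x|)^{-d-3}$, and $\alpha>0$ is a small constant fixed in Appendix B. The factor $Z$ penalizes holes and crowding.

For $\delta>0$, let $\Omega$ be the event that

$$Z\le N,\qquad |1-c_T(0)|\le\delta,\qquad |c_i(x)-c_i(0)|\le\delta\quad(x\sim0,\ i=1,2).$$

Put $W^*=W\mathbf 1_{\Omega^c}$ and $T=(\log N)^4$.

**Proposition 2.** *Fix a sufficiently small $\delta>0$. For all large $N$:*

*(a) $I_0\le CW$. If both species are present in $B_{\ell+r}$, where $r\ge1$, then one plus the total rate of events originating in $B_{\ell+r}$ is at most $CNr^CW$.*

*(b) Every translation-invariant law satisfies $\langle W\rangle\le N^8\langle h_0/N+G\rangle+N^6\langle W^*\rangle$.*

*(c) $\langle W\rangle_t$ is bounded in $t$, and $\langle W^*\rangle_{t+T}\le N^{-20}\langle W\rangle_t$ for $t\ge0$. Moreover $\langle W^*\rangle_t\le N^{-20}p$ for $t\le T$.*

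The proof is in Appendix B.

### B. Expansion around flat states

Call an $N$-independent function $X=\sum_{r\ge1}X_r$ *mixed* if the following conditions hold:

- $X_r$ is a smooth function of $(f_x,\theta_x)_{x\in B_r}$.
- $X_r$ vanishes when $f\equiv0$ on $B_r$ and when $f\equiv1$ on $B_r$.
- For each $m\ge0$, its derivatives of order $m$ are bounded by $C_me^{-cr}$.

Let $\mathcal D$ denote differentiation along Eq. (5). If $X$ is mixed, or if $X=\phi(f_0)$ with $\phi$ smooth, then $\mathcal DX$ is mixed.

Errors will be measured against

$$\mathcal E=\frac{h_0}N+G+H,\qquad H=\sum_ye^{-\gamma|y|}h_0\theta_y^2.$$

We write $X\approx Y$, and call $X-Y$ *negligible*, if for every $\eta>0$ there are $\delta$ and $C$ such that

$$|\langle X-Y\rangle|\le\eta\langle\mathcal E\rangle+CN\langle W^*\rangle\tag{10}$$

for all large $N$ and all translation-invariant laws with $\langle W\rangle<\infty$.

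We first reduce all estimates to nearly flat configurations. If only one species is present in $B_{\ell+2r+2}$, then $f$ is identically 0 or identically 1 on $B_r$, both before and after any single event. Proposition 2(a) therefore bounds $X_r$ and $\mathbb LX_r$ by $CNr^Ce^{-cr}W$. The same bound holds with $W$ translated to any site of $B_{r+1}$.

Consequently, when estimating $X_r$ we may assume that the translate of $\Omega$ holds at every site of $B_{r+1}$. The cost is absorbed in the last term of Eq. (10). On this event $|\theta_x|\le C\delta$ and $|\pi_x|\le C\delta r$ in $B_{r+1}$. The terms with $r\ge L/4$ are negligible by Proposition 2(b), so periodicity plays no role.

We will use the elementary bounds

$$|\pi_x|\le f_0(1-f_x)+f_x(1-f_0)=h_0+h_x+\pi_x^2,\qquad \langle\pi_x^2\rangle\le C|x|^2\langle G\rangle.\tag{11}$$

In remainders for $X_r$, the symbols $|\pi|$ and $|\theta|$ denote sums over $B_{r+1}$, and $O(\cdot)$ includes a factor $r^Ce^{-cr}$.

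**Lemma 1.** *Let $X$ be mixed or of the form $\phi(f_0)$. For any $\gamma>0$,*

$$\mathbb LX\approx\mathcal DX+N^{-1}\mathcal I_X(f_0),$$

*where $\mathcal I_X(f)$ is the coefficient of $1/N$ in the Taylor expansion of $\mathbb LX$, evaluated at the flat state $f$. Moreover $|\mathcal I_X|\le Ch$.*

*Proof.* Regard $X_r$ as a smooth function of the densities. Taylor's formula gives

$$\mathbb LX_r=\mathcal DX_r+N^{-1}X_r'+N^{-2}X_r'',$$

with $X_r'$ smooth and independent of $N$. Events of species 1 have rates proportional to $c_1$. Events of species 2 involve only derivatives in $c_2$, which vanish where $c_1\equiv0$. The same is true with the species exchanged. Hence $\sum X_r'$ is mixed, and

$$X_r''=O\Big(\min\Big\{\sum f_x,\sum(1-f_x)\Big\}\Big)=O(h_0+|\pi|).$$

By Eq. (11), $N^{-2}\sum X_r''$ is negligible. Next, for smooth coefficients $q_x$,

$$X_r'=X_r'\big|_{\pi=\theta=0}+\sum_xq_x(f_0)\pi_x+O\big(|\pi|^2+(h_0+|\pi|)|\theta|\big).$$

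After division by $N$, the remainder is negligible by Eq. (11). So is the linear term. Indeed, if $\tilde q'=q$ then $q(f_0)\pi_x=\tilde q(f_x)-\tilde q(f_0)+O(\pi_x^2)$, and the difference $\tilde q(f_x)-\tilde q(f_0)$ has mean zero. ∎

Call a mixed function *quadratic* if it is a linear combination of the monomials $\pi_x\pi_y$, $\pi_x\theta_y$ and $h_0\theta_x\theta_y$, with coefficients depending on $f_0$. Call it *cubic* if it is such a combination of the monomials $\pi_x\theta_y\theta_z$. Cubic terms must be retained, because where one species is very rare $\pi_x$ is comparable to its density.

Freezing the coefficients of a quadratic function and summing over translations gives a quadratic form in perturbations of $(f,\theta)$. Its *symbol* is the corresponding Hermitian form in the Fourier amplitudes $(\hat f,\hat\theta)$.

The next lemma will be applied to finitely many functions, none of which depends on $\gamma$. We take $\gamma$ small compared with their decay rates.

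**Lemma 2.** *(a) If a mixed function $X$ vanishes together with its first derivatives at flat states, then $X\approx Q+R$. Here $Q$ is its second-order Taylor polynomial in $(\pi,\theta)$, which is quadratic, and $R$ consists of its Taylor terms of type $\pi\theta\theta$.*

*(b) If $Q$ is quadratic with zero symbol, then $Q\approx R$ for some cubic $R$.*

*(c) For every cubic $R$ there is a cubic $R'$ with $\mathcal DR'\approx R$.*

*Proof.* (a) At $\pi=0$ each $X_r$ is divisible by $h_0$. Expanding first in $\pi$ and then in $\theta$ leaves the remainder

$$O\big(|\pi|^2(|\pi|+|\theta|)+(h_0+|\pi|)|\theta|^3\big).$$

This is negligible by Eq. (11) and the bound $\langle h_x\theta_y^2\rangle\le e^{\gamma|x-y|}\langle H\rangle$.

(b) Translating a monomial does not change its mean. Resetting the argument of its coefficient to $f_0$ then produces only cubic and negligible terms. Using also $2\pi_x\pi_y=\pi_x^2+\pi_y^2-(f_x-f_y)^2$, we reduce $Q$ to

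$$\sum_z\big(q_z\pi_z^2+q_z'\pi_z\theta_0+h_0q_z''\theta_z\theta_0\big),\tag{12}$$

with $q$ and $q''$ even in $z$. The symbol is unchanged, and equals

$$\sum_z\Big(q_z|e^{ikz}-1|^2|\hat f|^2+q_z'\operatorname{Re}\big[(e^{ikz}-1)\hat f\hat\theta^*\big]+hq_z''\cos(kz)|\hat\theta|^2\Big).$$

If this vanishes identically, then every term of Eq. (12) vanishes.

(c) Write $R'=\sum q_{xyz}(f_0)\pi_x\theta_y\theta_z$. Since $\pi_0=0$, we can normalize every such kernel by $\sum_xq_{xyz}=0$. By Eq. (6) and part (a), $\mathcal DR'$ is equivalent to the cubic function with kernel

$$\big[a\Delta_x+\tilde a(\Delta_y+\Delta_z)-2\bar\mu\big]q.$$

The Fourier multiplier of this operator is analytic and at most $-2\min_i\mu_i$. Its inverse preserves exponential decay, smoothness in $f$, and the normalization. ∎

### C. A corrected frequency

**Lemma 3.** *For every smooth $\phi$ there are a quadratic $Q$ and a cubic $R$ such that $\psi=\phi(f_0)+Q+R$ satisfies*

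$$\mathcal D\psi\approx-\tfrac12(a\phi')'(f_0)\,G.$$

*The function $Q$ is invariant under $x\mapsto-x$. If $a\phi'$ is constant, the sum of the translates of $\mathcal D\psi$ has zero first and second variation at flat states.*

*Proof.* By Eq. (5),

$$\mathcal D\phi(f_0)=\sum_{x\sim0}\Gamma(f_0,f_x,\theta_x-\theta_0),\qquad \Gamma(f_0,f_x,0)=(a\phi')(f_0)\,\pi_x,$$

for a smooth $\Gamma$. Symmetrizing each summand in the two ends of its edge changes neither the mean nor the sum over translations. The symmetrized function satisfies the hypothesis of Lemma 2(a). Its quadratic part has symbol

$$\omega\big[q_1|\hat f|^2+2q_2\operatorname{Re}(\hat f\hat\theta^*)+hq_3|\hat\theta|^2\big],\qquad q_1=-(a\phi')',$$

where $q_2$ and $q_3$ are smooth functions of $f$.

We look for $Q$ with symbol

$$\omega K_1|\hat f|^2+2\omega K_2\operatorname{Re}(\hat f\hat\theta^*)+hK_3|\hat\theta|^2.$$

The symbol of the quadratic part of $\mathcal DQ$ is the derivative of this form along the linear part of Eq. (6). It cancels the $q_2$ and $q_3$ terms, and leaves the $q_1$ term unchanged, provided that

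$$\begin{aligned}aK_1+gK_2&=0,\\ \mu_1\mu_2gh\omega K_1+[\bar\mu+(D_1+D_2)\omega]K_2+ghK_3&=q_2,\\ \mu_1\mu_2g\omega^2K_2+(\bar\mu+\tilde a\omega)K_3&=\tfrac12\omega q_3.\end{aligned}\tag{13}$$

The determinant of this system is

$$[\bar\mu+(D_1+D_2)\omega]\,(a\bar\mu+D_1D_2\omega),$$

which is positive for all $\omega\ge0$ and $f\in[0,1]$. Thus the $K_j$ are smooth in $f$ and analytic in $k$, and their Fourier coefficients decay exponentially.

Define $Q$ by Eq. (12), taking for $q_z,q_z',q_z''$ the Fourier coefficients of $-\omega K_1/2$, $2\omega K_2$ and $K_3$. Since $G$ has symbol $2\omega|\hat f|^2$, Lemma 2(a,b) shows that $\mathcal D(\phi+Q)$ is equivalent to $q_1G/2$ plus a cubic function. Lemma 2(c) supplies an $R$ that removes the cubic function.

Finally, $\mathcal DR$ is of third order at flat states. If $q_1=0$, the total symbol therefore vanishes, which is the last assertion. ∎

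### D. The selection function

**Lemma 4.** *If $a\phi'=1$, the function $\psi$ of Lemma 3 satisfies $\mathcal I_\psi=hF/\tilde\kappa$.*

*Proof.* We use the density coordinates at the flat state $(\bar c_1,\bar c_2)=(f,1-f)$. Let $(v_1,v_2)$ be the gradient per site of the sum of the translates of $\psi$. Let $\mathsf H(k)$ be the Fourier transform of its Hessian, which is real and symmetric by reflection invariance. Only $\phi$ contributes to the gradient, and Eq. (4) gives

$$\mu_1v_1=\bar c_2/\tilde\kappa,\qquad \mu_2v_2=-\bar c_1/\tilde\kappa.$$

The $1/N$ correction to the drift of $c_i$ is $\mu_i\bar c_i(1+b_i\bar c_j)$, where $j\ne i$. The noise covariance is $\mathsf B/N$, with $\mathsf B_{ij}=2\bar c_i(\mu_i+D_i\omega)\delta_{ij}$. Hence

$$\mathcal I_\psi=\frac h{\tilde\kappa}(b_1\bar c_2-b_2\bar c_1)+\frac12\int\operatorname{tr}(\mathsf B\mathsf H)\,\frac{dk}{(2\pi)^d}.\tag{14}$$

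The linearization of Eq. (3) is $-\mathsf A$, where $\mathsf A_{ij}=D_i\omega\delta_{ij}+\mu_i\bar c_i$. The vanishing of the second variation in Lemma 3 says that

$$\xi^{\mathsf T}\mathsf H\mathsf A\,\xi=-\sum_i\mu_iv_i\,\xi_i(\xi_1+\xi_2)\qquad\text{for all }\xi\in\mathbb R^2.$$

For $\omega>0$, the matrix $\mathsf A$ has positive trace and determinant. There is then a unique symmetric $\mathsf C$ with $\mathsf A\mathsf C+\mathsf C\mathsf A^{\mathsf T}=\mathsf B$, and

$$\tfrac12\operatorname{tr}(\mathsf B\mathsf H)=\operatorname{tr}(\mathsf H\mathsf A\mathsf C)=-\sum_i\mu_iv_i(\mathsf C_{i1}+\mathsf C_{i2}).\tag{15}$$

Write $\mathsf C_{i1}+\mathsf C_{i2}=\bar c_i+\sigma_i$ and $\mathsf C_{12}=-m$. The equation for $\mathsf C$ becomes

$$(\bar c_i+\kappa_i\omega)\sigma_i+\kappa_i\omega m=h\qquad(i=1,2),$$

$$\mu_1\bar c_1\sigma_2+\mu_2\bar c_2\sigma_1-(D_1+D_2)\omega m=-(\mu_1+\mu_2)h.$$

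Adding $\mu_i$ times the $i$th equation to the last one gives $(\bar\mu+D_1\omega)\sigma_1+(\bar\mu+D_2\omega)\sigma_2=0$. Eliminating $m$ from the first two then yields

$$\sigma_1=-\zeta(\bar\mu+D_2\omega),\quad \sigma_2=\zeta(\bar\mu+D_1\omega),\quad \zeta=\frac{(\kappa_1-\kappa_2)h}{(\tilde\kappa+\kappa_1\kappa_2\omega)[\bar\mu+(D_1+D_2)\omega]}.$$

The right side of Eq. (15) equals $(\bar c_1\sigma_2-\bar c_2\sigma_1)/\tilde\kappa=\zeta(\bar\mu+\bar D\omega)/\tilde\kappa$. Substitution in Eq. (14) proves the lemma. ∎

It remains to control the size fluctuations that appear in $\mathcal E$. Put $\mu_*=\min_i\mu_i$.

**Lemma 5.** *For sufficiently small $\gamma$ and $\delta$, there is $C$ such that every translation-invariant law satisfies*

$$\langle\mathcal DH\rangle\le-\tfrac12\mu_*\langle H\rangle+C\langle G\rangle+CN\langle W^*\rangle.$$

*Proof.* In the term $h_0\theta_y^2$ we may assume that $\Omega$ holds at $0$, at $y$, and at their neighbors. We have $(1-2f_0)\pi_x=h_x-h_0+\pi_x^2$ and $2\theta\Delta\theta\le\Delta(\theta^2)$. Equations (6) and (11) therefore give

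$$\mathcal Dh_0\le a(f_0)\Delta h_0+CG+C\delta\sum_{|x|\le1}h_x,$$

$$\mathcal D\theta_y^2\le\tilde a(f_y)\Delta(\theta^2)_y-\mu_*\theta_y^2+CG_y+C\delta\sum_{|z-y|\le1}\theta_z^2,$$

where $G_y$ is the translate of $G$.

Insert these bounds in $\mathcal DH$, take means, and sum the two Laplacians by parts. For the first Laplacian this uses translation invariance. Along an edge, the weight $e^{-\gamma|y|}$ changes by a factor $1+O(\gamma)$, while $a$ and $\tilde a$ change by $O(\delta)$.

The Laplacians and the terms containing $\delta$ thus contribute at most $C(\gamma+\delta)\langle H\rangle$, with $C$ independent of $\gamma$. The gradient terms contribute at most $C_\gamma\langle G\rangle$. ∎

**Proposition 3.** *There is a function $\Psi=\phi(f_0)+\chi$ with the following properties. The function $\phi$ satisfies $\phi(0)=0$, $\phi(1)=1$ and $\phi'>0$. The function $\chi$ is a sum of a quadratic and a cubic function. For some $\delta>0$ and all large $N$,*

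$$\langle\mathbb L\Psi\rangle_t\ge c\langle\mathcal E\rangle_t-CN\langle W^*\rangle_t.\tag{16}$$

*Proof.* Let $\psi_1$ and $\psi_2$ be given by Lemma 3, with $a\phi'=1$ and $a\phi'=2(1-f)$ respectively, and with $\phi(0)=0$. Fix $\gamma$ small enough for these applications and for Lemma 5. By Lemmas 1, 3 and 4,

$$\mathbb L\psi_1\approx\frac{h_0F(f_0)}{N\tilde\kappa(f_0)},\qquad \mathbb L\psi_2\approx G+O(h_0/N),\qquad \mathbb LH\approx\mathcal DH+O(h_0/N).$$

Since $F>0$, the mean of $\mathbb L(\psi_1+\epsilon\psi_2-\epsilon^2H)$ is at least

$$(c-C\epsilon)\frac{\langle h_0\rangle}N+(\epsilon-C\epsilon^2)\langle G\rangle+\tfrac12\epsilon^2\mu_*\langle H\rangle-\eta\langle\mathcal E\rangle-CN\langle W^*\rangle.$$

Choose $\epsilon$ small, then $\eta$ smaller, and normalize so that $\phi(1)=1$. ∎

## IV. FIXATION ON A LARGE LATTICE

We now prove the Theorem.

### A. Finite total contact

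Put $\Xi_s=\int_s^{s+T}\langle W^*\rangle_t\,dt$. Proposition 2(c) gives

$$\int_s^t\langle W^*\rangle\le\Xi_s+N^{-20}\int_s^t\langle W\rangle.$$

Together with Proposition 2(b), this implies

$$\int_s^t\langle W^*\rangle\le2\Xi_s+N^{-11}\int_s^t\langle\mathcal E\rangle,\qquad \int_s^t\langle W\rangle\le2N^6\Xi_s+N^9\int_s^t\langle\mathcal E\rangle.\tag{17}$$

The function $\Psi$ is bounded and $|\mathbb L\Psi|\le CNW$, so Dynkin's formula applies. Integrating Eq. (16) gives

$$\langle\Psi\rangle_t-\langle\Psi\rangle_s\ge c\int_s^t\langle\mathcal E\rangle-CN\Xi_s.\tag{18}$$

Initially $\theta\equiv0$ and $\langle\pi_x^2\rangle_0\le2p/N$, so $\langle\Psi\rangle_0\ge cp$. Also $\Xi_0\le TN^{-20}p$. Hence there is an $N_0$, independent of $p$ and $L$, such that for $N\ge N_0$,

$$\inf_t\langle\Psi\rangle_t\ge cp,\qquad \int_0^\infty\langle W\rangle_t\,dt\le CN^9.\tag{19}$$

### B. Identification of the winner

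Fix $N\ge N_0$ and $p$. Let $\epsilon>0$ be small. Below, $o(1)$ refers to $\epsilon\to0$, with $L$ sufficiently large for each $\epsilon$.

The integral of $1/(s\log s)$ diverges. By Eq. (19), there is a $t_\epsilon$, independent of $L$, and for each $L$ a time $s\in[1/\epsilon,t_\epsilon]$ such that

$$\langle W\rangle_s+\Xi_s\le\frac{\epsilon}{s\log s}.\tag{20}$$

By Lemma 7 in Appendix B, there is a constant $K$ such that $J_0$ and $J_{re_1}$ have covariance $o(1)$ at time $s$, where $r=\lceil Ks\log s\rceil$. If they differ, some site between them has $I_x=1$. This has probability at most $C(r+1)\langle W\rangle_s=o(1)$. Therefore

$$\langle J_0\rangle_s\,(1-\langle J_0\rangle_s)=o(1).$$

Unless $I_0=1$, we have $f_0=1-J_0$. Since $\chi$ is mixed, it follows that $|\Psi-(1-J_0)|\le CNW$. The first bound in Eq. (19) now excludes $\langle J_0\rangle_s$ close to 1, so

$$\langle J_0\rangle_s=o(1),\qquad \langle\Psi\rangle_s=1-o(1).$$

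In Eq. (18), let $t\to\infty$ along times at which $\langle W\rangle_t\to0$. Along these times $\limsup\langle\Psi\rangle_t\le1$. Using Eqs. (17) and (20), we obtain

$$\int_s^\infty\langle W\rangle_t\,dt=o(1).$$

It remains to bound the rate at which $J_0$ changes from 0 to 1. Births do not change $\ell_1$ or $\ell_2$. When $J_0=0$, the nearest occupied sites contain only species 1, and a death there leaves the killer in place. The change must therefore come from a jump, which alters $\ell_1(0)$ or $\ell_2(0)$ by at most 1. This requires $I_0=1$ and a jump originating in $B_{\ell+1}$.

By Proposition 2(a), the rate is at most $CNW$. Thus

$$\mathbb P\big(J_0=1\text{ at some time }t\ge s\big)\le\langle J_0\rangle_s+CN\int_s^\infty\langle W\rangle_t\,dt=o(1).$$

Since $n_2(0)>0$ implies $J_0=1$, and $s\le t_\epsilon$, Eq. (9) follows.

On a fixed torus, Eq. (B1) below shows that the process keeps returning to a finite set of states. From each of them fixation has positive probability, so one species fixes almost surely. If species 2 fixes, it visits the origin at arbitrarily late times. Equation (9) therefore gives $u_L(p)\to1$. ∎

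## V. CONCLUSIONS

On a large lattice with a large carrying capacity, fluctuation-induced selection determines the winner of a deterministically tied competition whenever $D_1/\mu_1\ne D_2/\mu_2$. The advantage of slow reproduction in well-mixed populations and the advantage of fast diffusion in space are two cases of Eq. (7). Both favor a larger mean square displacement per generation. The same formula gives a range of costs for which noise reverses the outcome of the Prisoner's Dilemma.

Several questions remain open. The threshold $N_0$ comes from a compactness argument and is not explicit. The Theorem does not cover functions $F$ with a zero in $[0,1]$, including the quasi-neutral case $\kappa_1=\kappa_2$. When $F$ changes sign one expects coexistence or bistability, and since $\Sigma$ depends on $f$, a sign change can occur even in the Prisoner's Dilemma.

## APPENDIX A: A LIOUVILLE THEOREM FOR THE MEAN FIELD DYNAMICS

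We use the weak Harnack inequality of Krylov and Safonov [19], in the lattice version due to Kuo and Trudinger [20]. The following special case suffices.

*Given $\nu_0,\sigma>0$ and $K\ge1$, there is $c>0$ such that the following holds for all large $R$. Suppose that $U\ge0$ on $\mathbb Z^d\times\{0,1,\dots\}$ satisfies*

$$U(x,m)\ge U(x,m+1)+\nu(x,m)\Delta U(x,m+1),\qquad \nu_0\le\nu(x,m)\le\frac1{4d}.$$

*If $U\ge1$ on a set $E\subset B_R\times[R^2/K,KR^2]$ with at least $\sigma R^{d+2}$ points, then $U(0,0)\ge c$.*

Consider a walk from the origin that steps to each neighbor with a common probability in $[\nu_0,1/4d]$, which may depend on its past, and otherwise stays put. Such a walk hits $E$ with probability at least $c$. To see this, apply the inequality to the smallest hitting probability over all such rules, which is a supersolution by backward induction.

*Proof of Proposition 1.* Put $\xi_1=c_1$ and $\xi_2=1-c_2$. Equation (3) becomes

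$$\dot\xi_i=D_i\Delta\xi_i+\mu_ic_i(\xi_j-\xi_i),\qquad j\ne i.\tag{A1}$$

Consider a walker that runs backward in time and has an internal state $i$. It jumps to each neighbor at rate $D_i$ and changes state at rate $\mu_ic_i$. By Eq. (A1), the value of $\xi$ along its path is a bounded martingale.

Suppose that a set $E$ fills a fraction at least $\sigma$ of $B_R\times[-2R^2,-R^2]$ for arbitrarily large $R$. We claim that from every starting point the walker hits $E$ with probability at least $c(\sigma)>0$.

To prove this, generate the walk with a Poisson clock of large constant rate. By Chebyshev's inequality, with probability tending to one the ring times sample at least $c\sigma R^{d+2}$ points of $E$, all at ring indices comparable to $R^2$. Given the ring times, the position is a walk of the kind considered above. This proves the claim.

Let $\xi^+$ and $\xi^-$ be the supremum and infimum of $\xi_i(x,t)$, and suppose that $\xi^+>\xi^-$. For each $\epsilon>0$, the set $\{\max_i\xi_i\le\xi^+-\epsilon\}$ must fill a vanishing fraction of these cylinders. Otherwise optional stopping would give $\xi_i\le\xi^+-c\epsilon$ everywhere. The same applies to $\{\min_i\xi_i\ge\xi^-+\epsilon\}$.

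Thus there is a site and a unit time interval on which both sets have measure at most $\epsilon$. The $\xi_i$ are uniformly Lipschitz in time. Letting $\epsilon\to0$ along a subsequence, we obtain limits on the unit interval with one component identically $\xi^+$ and the other identically $\xi^-$.

For the first component, both terms on the right of Eq. (A1) are nonpositive in the limit. For the second, both are nonnegative. All of them must vanish, which forces $c_1=c_2=0$. This contradicts $\inf c_T>0$. Hence $\xi^+=\xi^-$, and the solution is flat. ∎

## APPENDIX B: LARGE FLUCTUATIONS

### 1. Crowding and holes

For $1/N\le\vartheta\le1$, let $\Phi=\sum_x\bar w(x)e^{\vartheta n(x)}$, where $\bar w$ is a translate of $w$ normalized to sum to one. Deaths at a site occur at rate at least $cn(n-1)/N$. Immigration is controlled by the inequality

$$n(y)e^{\vartheta n(x)}\le n(x)e^{\vartheta n(x)}+n(y)e^{\vartheta n(y)}.$$

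Together with Jensen's inequality, these bounds give

$$\mathbb L\Phi\le\vartheta\sum_x\bar w\,e^{\vartheta n}\Big(Cn-\frac{cn^2}N\Big)\le e^{C\vartheta N}-\frac c{\vartheta N}\Phi\log^2\Phi.$$

Call a time $t$ *settled* if $t\ge1$, or if $t\ge0$ and initially $n\le N$ everywhere. Comparison with the corresponding differential equation gives $\mathbb E\Phi_t\le e^{C\vartheta N}$ at settled times. Using also the supermartingale inequality, we have at such times, for fixed $k$ and large $N$,

$$\|n(x,t)\|_k\le C_kN,\quad \|e^{n(x,t)/N}\|_k\le C,\quad \mathbb P\Big(\sup_{[t,t+s]}n(x)>m\Big)\le(1+s)e^{CN-m}.\tag{B1}$$

Ignoring deaths gives $\mathbb P(n_i(x,t)>0)\le\sum_yn_i(y,0)e^{Ct-|x-y|}$. By Hölder's inequality, at settled times

$$\|n_i(x,t)\|_8\le CN\sum_yn_i(y,0)\min\{1,e^{(Ct-|x-y|)/16}\}.$$

Summing against $w$, we obtain

$$\|M_i(t)\|_8\le CN(1+t)^CM_i(0).\tag{B2}$$

To control holes, take small constants $\tau$ and $\alpha$, and set

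$$V=\min_{x:\,n(x)\ge1}\exp\big[4\alpha\big(|x|-\tau\mathbf 1\{n(x)\ge2\}\big)\big].$$

Let $x$ be a minimizer. We first assume that $|x|$ is large.

- If $n(x)=1$, the individual at $x$ cannot die. Its symmetric jumps contribute at most $C(\alpha^2+\alpha/|x|)V$ to $\mathbb LV$, and its births contribute at most $-c\alpha\tau V$. No other event increases $V$.
- If $n(x)\ge2$, then $V$ can increase only when $n(x)=2$. This happens at a bounded rate and by a factor at most $e^{4\alpha\tau}$. A jump toward the origin reduces $|x|$ by at least $1/(2\sqrt d)$ and has rate at least $c$. Hence $\mathbb LV\le(C\tau-c)\alpha V$ for small $\tau$.

For bounded $|x|$ the same considerations give $\mathbb LV\le C$. Choose $\tau$ small and then $\alpha$ small. Then $\mathbb LV\le-cV+C$ in all states, and so

$$\|e^{\alpha\ell(t)}\|_4\le C\big(1+e^{-ct+\alpha\ell(0)}\big).\tag{B3}$$

Combining Eqs. (B1)–(B3) by Hölder's inequality, we find for any event $A$ and any settled $t$ that

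$$\mathbb E[W_t;A]\le CN^2(1+t)^CM_1(0)M_2(0)\big(1+e^{-ct+\alpha\ell(0)}\big)\,\mathbb P(A)^{1/2}.\tag{B4}$$

### 2. Return to the replicator condition

We say that an event is *very likely* if the probability of its complement decays faster than every power of $N$.

**Lemma 6.** *Fix $\delta>0$.*

*(a) Uniformly over initial states with $\ell\le\log^2N$, the event $\Omega$ is very likely at time $T$.*

*(b) Uniformly over $p$, over $t\le T$, and over initial states with $n\equiv N$ and $|c_1-p|\le N^{-1/4}$ on $B_{T^2}$, the event $\Omega$ is very likely at time $t$.*

*Proof.* We prove (a) in four steps.

*Step 1: approximate solutions.* By Eq. (B1), it is very likely that $c_T\le C_1$ on $B_{T^2+1}\times[1,2T]$, for a suitable constant $C_1$. While this holds, each density in $B_{T^2}$ makes jumps of size $1/N$ at rate $O(N)$. By the exponential martingale inequality, it is then very likely that the integrated form of Eq. (3) holds on $B_{T^2}\times[1,2T]$ with error at most $N^{-1/3}$.

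Call a trajectory with these two properties *quiet*. By the Arzelà–Ascoli theorem, translates of quiet trajectories have subsequences that converge locally uniformly, as $N\to\infty$, to solutions of Eq. (3) with $c_T\le C_1$.

*Step 2: populated sites spread.* Fix $R$ so large that the lowest Dirichlet eigenvalue of $-D_i\Delta$ in $B_R$ is at most $\mu_i/4$ for both $i$. We claim that there are $T_0$ and $\delta_0\le1/2$ such that every nonnegative solution with $c_T\le C_1$ and $c_T(0,0)\ge\delta_0$ satisfies

$$c_T(y,t)\ge2\delta_0\qquad\text{for }|y|\le1,\ T_0\le t\le2T_0.$$

Suppose that this fails at $(y,t)$. Since $\dot c_i\ge D_i\Delta c_i-Cc_i$, positivity of the heat kernel gives $c_T\le C(R,T_0)\delta_0$ on $B_R\times[0,t-1]$. For small $\delta_0$ this is at most $1/2$. In that cylinder we then have $\dot c_i\ge D_i\Delta c_i+\mu_ic_i/2$, and hence

$$c_T(y,t)\ge c\,c_T(0,t-1)\ge c_Re^{\mu_*(T_0-1)/4}\delta_0.$$

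Choosing $T_0$ large and then $\delta_0$ small gives a contradiction. By compactness, for large $N$ quiet trajectories have the same spreading property, with $\delta_0$ in place of $2\delta_0$ in the conclusion.

*Step 3: a populated site appears.* Consider an individual at a site $x$. As long as $c_T<1/2$ on $x+B_R$, its descendants there die at rate at most $0.6\mu_i$. They dominate a branching random walk with this death rate that is killed outside $x+B_R$.

By the choice of $R$, this finite-type branching process is supercritical. With probability at least $c$ it has more than $N|B_R|$ members at time $C\log N$. So, with probability at least $c$, some site of $x+B_R$ reaches $c_T\ge1/2$ within that time.

Mark an individual within distance $\log^2N$ of the origin, and pass the mark to the killer whenever its bearer dies. Starting at time 1, make $\lceil\log^2N\rceil$ successive attempts from the position of the mark. The mark moves at a bounded rate. It is therefore very likely that some site within distance $C\log^3N$ has $c_T\ge\delta_0$ at some time in $[1,C\log^3N]$.

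*Step 4: flatness.* By Steps 2 and 3, it is very likely that the trajectory is quiet and that $c_T\ge\delta_0$ on $B_{\log N}\times[T/2,T]$. After a time shift by $T$, every limit of such trajectories is flat by Proposition 1. For large $N$ they therefore satisfy the two density conditions in $\Omega$. Then $\ell=0$, and $Z\le N$ is very likely by Eq. (B1).

For (b), all times are settled. Extend the trajectory to negative times by the constant $(p,1-p)$. The extended trajectory is very likely to be quiet on $[-T,2T]$, with error $2N^{-1/4}$. It has $c_T=1$ at time $t-T$, so Steps 2 and 4 apply on $[t-T,t]$. ∎

### 3. Proof of Proposition 2

(a) If both species are present in $B_{\ell+r}$, then $M_1M_2\ge(1+\ell+r)^{-2d-6}$. We also have $\ell\le\alpha^{-1}\log Z$ and $n(x)\le N\log(Z/w(x))$. The rate of events at a site is at most $C(n+n^2/N)$. Every power of $1+\log Z$ is bounded by a constant times $Z$, and both assertions follow.

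(b) On $\Omega$ we have $Z\le N$ and $n(x)\le CN^2(1+|x|)$. If $n_1(x)n_2(y)>0$, then a fixed shortest path from $x$ to $y$ contains a site with $I=1$. Summing against $w(x)w(y)$ and using translation invariance gives

$$\langle W\mathbf 1_\Omega\rangle\le CN^5\langle I_0\rangle.$$

On $\Omega\cap\{I_0=1\}$, both species are present in $B_1$. Either both are present at the origin, so that $h_0\ge c/N$, or the missing species occupies a neighbor, so that $G\ge c/N^2$. Therefore

$$I_0\le CN^2(h_0/N+G)+CW^*,$$

which proves (b).

(c) Boundedness of $\langle W\rangle_t$ follows from Eqs. (B1) and (B3). Next apply Eq. (B4) at time $T$ with $A=\Omega^c$. If $\ell(0)\le\log^2N$, use Lemma 6(a). Otherwise use

$$1+e^{-cT+\alpha\ell(0)}\le\big(e^{-\alpha\log^2N}+e^{-cT}\big)Z(0).$$

In both cases $\mathbb EW_T^*\le N^{-20}W_0$. The Markov property gives the stated inequality for all $t\ge0$.

For $t\le T$, Eq. (B4) gives

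$$\mathbb EW_t^*\le N^3M_1(0)M_2(0)\,\mathbb P(\Omega^c\text{ at time }t)^{1/2}.$$

The initial mean of $M_1M_2$ is at most $CN^2p$, so Lemma 6(b) handles the initial states that it covers.

For the other initial states, expand $M_1M_2$ as a sum over pairs of individuals and condition on the species of the pair. Hoeffding's inequality bounds their contribution to the mean of $M_1M_2$ by $CN^2p\,T^{2d}e^{-c\sqrt N}$. This completes the proof. ∎

### 4. Propagation of correlations

**Lemma 7.** *Fix $N$, and start the process as in Sec. II C. There is $K$ such that, with $r=\lceil Ks\log s\rceil$, the covariance of $J_0$ and $J_{re_1}$ at time $s$ tends to zero as $s\to\infty$, uniformly in $L\ge4r$.*

*Proof.* Attach to each site and each type of event a Poisson process of times and nonnegative marks. The event occurs when the mark is below its current rate. Using the same Poisson processes and initial data, run two further copies of the model in the balls of radius $r/3$ around $0$ and $re_1$. In these copies emigrants are removed and there is no immigration. The two copies are independent.

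Equation (B1) also applies to these copies. With probability tending to one, all occupation numbers in and adjacent to the balls stay below $m=(d+2)\log s$ up to time $s$.

On this event, a disagreement between a copy and the full process reaches a new site only through a migration point with mark at most $Cm$. To reach the concentric ball of radius $r/6$ it needs a time-ordered chain of $j=\lfloor r/7\rfloor$ such points. The probability of such a chain is at most

$$Cr^d\,\frac{(Cms)^j}{j!},$$

which tends to zero if $K$ is large.

By Eq. (B3), both smaller balls are occupied at time $s$ with probability tending to one. In that case their configurations determine $J_0$ and $J_{re_1}$. These two variables therefore agree with independent variables with probability tending to one. ∎
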